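# Optimal Estimation of the Invariant Subspace Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in a linear model whose coefficients and covariate distribution both drift over time. Invariant subspace decomposition (ISD) splits the $p$ coefficients into a constant part, learned from $n$ historical observations, and a $k$-dimensional residual part, learned from $m$ recent ones. If an oracle supplies the split, the error is of order $(p-k)/n+k/m$. We determine the cost of learning the split. The error becomes $(p-k+v)/n+k/m$ for an explicit functional $v$ of the drift. A principal mode of the drift with variance $\mu$ supplies information proportional to $\min(\mu,w\mu^2)$, where $w$ is the number of consecutive observations that have roughly the same distribution.

Above a polynomial sample size, a polynomial-time estimator attains this rate, even for $w=2$. For Gaussian data and regular drift we prove a matching local minimax lower bound, with constants that do not depend on the dimensions. For $w=1$ the split is not identifiable. The formula shows that covariate drift can help: it can lower the error due to the history from $pk^2/n$ to the oracle order $p/n$.

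## 1 Introduction

When a regression model changes over time, old observations help to predict the future only if some part of the model stays fixed. That part is rarely known, and it has to be found in the same changing data.

Lazzaretto, Peters and Pfister (2024) formalize this problem for independent observations from

$$Y_t=X_t^\top\gamma_t+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0,\qquad \Sigma_t=\operatorname{Var}(X_t).\tag{1}$$

Their invariant subspace decomposition writes $\mathbb R^p=\mathcal S^{\rm inv}\oplus\mathcal S^{\rm res}$. The two subspaces are orthogonal, the corresponding parts of $X_t$ are uncorrelated at all times, and the projection $\beta^{\rm inv}$ of $\gamma_t$ onto $\mathcal S^{\rm inv}$ is constant. The *zero-shot task* is to estimate $\beta^{\rm inv}$ from $n$ historical observations. The *adaptation task* is to predict at a later time $t^*$, given $m$ further observations from that time. With $k=\dim\mathcal S^{\rm res}$, they bound the mean squared prediction error (MSPE) by a multiple of

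$$\frac{p-k}{n}+\frac km,\tag{2}$$

provided that the subspaces are known. They identify the estimation of the subspaces as the main limitation of the method. Their procedure fits a regression in each time window, so it needs windows longer than $p$, and it has no guarantee. Their later work on bandits assumes a rate for this step (Lazzaretto et al., 2026, Assumption 3).

Two lines of research treat parts of the problem. In multi-task learning, a shared subspace is estimated from the variation of the coefficients (Tripuraneni et al., 2021; Duchi et al., 2022). For bounded, evenly spread coefficients and $w$ observations per task, the optimal squared error is $pk/n+pk^2/(nw)$, up to logarithms (Niu et al., 2024). Cai et al. (2026) obtain sharp rates for unevenly spread coefficients when the tasks are large. These rates take no advantage of changes in the covariates.

Conversely, common principal components and nonstationary source separation use only the covariances (Flury, 1984; Pham and Cardoso, 2001). Lahat et al. (2012) give asymptotic error bounds for joint block diagonalization from long stationary segments. In high dimensions, Agterberg (2026) finds optimal rates for the common subspace of low-rank matrices in Wigner noise, and Bi et al. (2026) study multi-environment independent component analysis. In ISD both sources of information are present. Moreover, each short window brings its own unknown covariance matrix, which is an incidental parameter in the sense of Neyman and Scott (1948).

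We show that the optimal error with unknown subspaces is

$$\frac{p-k+v(\gamma_{t^*}-\bar\gamma)}{n}+\frac km,\tag{3}$$

where $\bar\gamma$ is the pooled regression coefficient. To describe $v$, let $\Omega_t$ be the joint covariance matrix of the pooled residual and the covariates. Let $\bar\Omega$ be its time average, and let $H_j$ be the principal components of its variation, with variances $\mu_j$. The information per observation about a small rotation $B$ of the decomposition is

$$\mathcal E(B)=\|\bar\Omega B-B\bar\Omega\|_F^2+\sum_j\frac{w\mu_j^2}{1+w\mu_j}\,\|H_jB-BH_j\|_F^2,\tag{4}$$

and $v$ is the variance obtained by inverting this quadratic form.

The upper bound (Theorem 1) allows non-Gaussian data and arbitrary jumps between windows. It needs neither the value of $k$ nor a unique block diagonalization. A variant needs only $p\operatorname{polylog}(n)$ observations when $k$, $w$ and the signal strengths are fixed. The lower bound (Theorem 2) holds separately around each regular Gaussian instance, even for estimators that know the law of the drift up to rotation. Formula (3) gives the multi-task rate when only the coefficients drift, and it determines when the oracle rate (2) is attainable.

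The paper is organized as follows. Section 2 defines the decomposition and its information. Section 3 constructs the estimator and gives its guarantee. Section 4 shows that the guarantee is optimal. Proofs are in the appendix.

## 2 The decomposition and its information

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $[A,B]=AB-BA$. Put $d=p+1$. We identify $\mathbb R^p$ with the orthogonal complement of the zeroth basis vector $e_0\in\mathbb R^d$. The symmetric $d\times d$ matrices form a Euclidean space under the Frobenius inner product.

**Setting 1.** The historical data $(X_t,Y_t)_{t\le n}$ are independent, have mean zero and satisfy (1). Time is cut into $K$ consecutive windows of even length $w\ge2$, so $n=Kw$. The laws of the observations may be fixed arbitrarily. They may also be drawn at random, independently across windows, in which case the preceding conditions hold given the draw. The adaptation data are $m\ge1$ independent copies of $(X_{t^*},Y_{t^*})$, independent of the history.

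Let $\mathbb E_\pi$ denote the average over $t\le n$ and over the draw, if there is one. Define

$$\bar\Sigma=\mathbb E_\pi\Sigma_t,\qquad \bar\gamma=\bar\Sigma^{-1}\mathbb E_\pi[\Sigma_t\gamma_t],\qquad Z_t=(Y_t-X_t^\top\bar\gamma,\;X_t)\in\mathbb R^d.$$

Then

$$\Omega_t:=\operatorname{Var}(Z_t)=\begin{pmatrix}*&(\gamma_t-\bar\gamma)^\top\Sigma_t\\ \Sigma_t(\gamma_t-\bar\gamma)&\Sigma_t\end{pmatrix}.\tag{5}$$

We call the distribution $\pi$ of $\Omega_t$ under this average the *drift law*. Its mean $\bar\Omega$ has $e_0$ as an eigenvector. The variation inside windows is measured by

$$\eta=\mathbb E_\pi\|\Omega_t-\Omega_{[t]}\|,$$

where $\Omega_{[t]}$ is the mean of the matrices (5) over the window containing $t$.

**Assumption 1 (boundedness).** For some $\kappa\ge2$, at all historical times and at $t^*$,

$$\Sigma_t\succeq\kappa^{-1}I,\qquad\Omega_t\preceq\kappa I,\qquad |\gamma_t|,|\bar\gamma|\le\kappa,$$

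and for all vectors $x$ and matrices $H$,

$$\|x^\top Z_t\|_{\psi_2}\le\kappa|x|,\qquad \operatorname{Var}(Z_t^\top HZ_t)\le\kappa\|H\|_F^2.$$

For Gaussian data the last two conditions follow from $\Omega_t\preceq\kappa I$ after enlarging $\kappa$. Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$.

### 2.1 Invariant and residual subspaces

Call a subspace $\mathcal S\subseteq\mathbb R^p$ *admissible* if, $\pi$-almost surely, its orthogonal projection $\Pi_{\mathcal S}$ commutes with $\Sigma_t$ and $\Pi_{\mathcal S}\gamma_t$ is constant. Let $\mathcal R$ be the smallest subspace of $\mathbb R^d$ that contains $e_0$ and is mapped into itself by every $\Omega$ in the support of $\pi$.

**Proposition 1.** *The subspace $\mathcal S^{\rm inv}:=\mathcal R^\perp$ is admissible and contains every admissible subspace. Moreover, $\mathcal R$ is the range of*

$$G=\sum_{\ell\ge0}\Phi^\ell(e_0e_0^\top),\qquad \Phi(H)=\frac1{2\kappa^2}\mathbb E_\pi[\Omega H\Omega].\tag{6}$$

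We write $\mathcal R=\langle e_0\rangle\oplus\mathcal S^{\rm res}$ and denote the orthogonal projections onto $\mathcal R$ and $\mathcal S^{\rm res}$ by $P$ and $\Pi$. The invariant component is $\beta^{\rm inv}=(I-\Pi)\bar\gamma$. This agrees with the original definition under the uniqueness assumption made there (Appendix A.1). We assume $1\le k\le p-1$ and let $\rho>0$ be the smallest nonzero eigenvalue of $G$.

**Assumption 2 (generalization).** $\gamma_{t^*}-\beta^{\rm inv}\in\mathcal S^{\rm res}$.

### 2.2 Information carried by the drift

Small rotations of the decomposition are described by the $k(p-k)$-dimensional space

$$\mathcal T=\{B\in\mathbb R^{d\times d}:B=P^\perp B\,\Pi\},\qquad P^\perp=I-P.$$

The rotation generated by $B-B^\top$ changes $\Pi$ by $B+B^\top$, to first order.

**Definition 1 (information).** Let $Q\in\{I,P\}$. Let $\mathcal C_Q$ be the covariance operator of $Q\Omega Q$ under $\pi$, with eigenvalues $\mu_j$ and orthonormal eigenbasis $H_j$. Put $\Gamma_j=\mathbb E_\pi[\langle H_j,Q(\Omega-\bar\Omega)Q\rangle\,\Omega]$ and

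$$\mathcal E_Q(B)=\|[\bar\Omega,B]\|_F^2+\sum_j\frac{\|[\Gamma_j,B]\|_F^2}{\mu_j+1/w}.\tag{7}$$

For $Q=I$ we have $\Gamma_j=\mu_jH_j$, so (7) equals (4), and we drop the subscript. The choice $Q=P$ uses only the variation that can be predicted from the residual block. The two forms coincide if the covariance of the invariant part of $X_t$ is constant. Bessel's inequality gives $\mathcal E_Q(B)\le\mathbb E_\pi\|[\Omega,B]\|_F^2\le4\kappa^2\|B\|_F^2$.

**Proposition 2.** *For both choices of $Q$, the smallest eigenvalue $\lambda_Q$ of $\mathcal E_Q$ on $\mathcal T$ is positive.*

We may therefore let $\mathsf B$ be the Gaussian element of $\mathcal T$ with density proportional to $\exp(-\mathcal E_Q/2)$, and define

$$v_Q(x)=\mathbb E\,|(\mathsf B+\mathsf B^\top)x|^2,\qquad x\in\mathbb R^p.$$

Always $v_Q(x)\le p|x|^2/\lambda_Q$. For $x\in\mathcal S^{\rm res}$ also $v_Q(x)\ge(p-k)|x|^2/(4\kappa^2)$.

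**Example 1.** Let $\mathcal R=\langle e_0,\dots,e_k\rangle$. Each window has Gaussian data with $\Omega=I+W$, where $W=PWP$ is drawn afresh. Consider three kinds of drift.

- **(a) Coefficients only.** $W=e_0\xi^\top+\xi e_0^\top$, where $4\sqrt k\,\xi$ is uniform on $[-1,1]^k$.
- **(b) Coefficients and variances.** To the matrix in (a) add $\sum_{j=1}^k\xi_j'e_je_j^\top$, with independent $\xi_j'$ uniform on $[-1/4,1/4]$.
- **(c) All entries.** $W$ is an isotropic Gaussian symmetric matrix on $\mathcal R$ with variance $c_0/k$ per coordinate, conditioned on $\|W\|\le1/2$. Here $c_0$ is a small absolute constant.

In all three cases $\mathbb E_\pi|\gamma_t-\bar\gamma|^2\asymp1$. For a unit vector $x\in\mathcal S^{\rm res}$, however, $v(x)/(p-k)$ is of order $k+k^2/w$ in (a), $1$ in (b), and $1+k/w$ in (c). The computations are in Appendix A.2.

## 3 The estimator and its finite sample guarantee

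### 3.1 Estimating the decomposition

The estimator first grows a pilot estimate of $\mathcal R$ from the response coordinate $e_0$. It then corrects the pilot by one least squares step.

**Splitting.** Let $L=\lceil\log_2n\rceil$. Assign the windows independently to groups $0,\dots,L+1$. Groups $0$ and $L+1$ have probability $1/3$ each, and the others have probability $1/(3L)$. Write $\operatorname{avg}_\ell$ for the average over the windows of group $\ell$. Split each window $i$ uniformly at random into two halves. Let $S_i(\gamma)$ and $S_i'(\gamma)$ be the empirical second moment matrices of $(Y_t-X_t^\top\gamma,X_t)$ on the first and the second half. Let $\tilde\gamma$ and $\hat\gamma$ be the pooled least squares coefficients from the first halves of groups $0$ and $L+1$, respectively.

**Pilot.** Let $\tau=\sqrt{d/K}\log^2n$, and let $\operatorname{Proj}$ be the Frobenius projection onto $\{H\succeq0:\operatorname{tr}H\le2\}$. With $S_i=S_i(\tilde\gamma)$ and $S_i'=S_i'(\tilde\gamma)$, set $G_0=0$ and, for $\ell=1,\dots,L$,

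$$G_\ell=\operatorname{Proj}\Big(e_0e_0^\top+\frac{1}{4\kappa^2}\operatorname{avg}_\ell\big(S_iG_{\ell-1}S_i'+S_i'G_{\ell-1}S_i\big)-\tau I\Big).\tag{8}$$

Take the eigenvectors of the $p\times p$ covariate block of $G_L$ whose eigenvalues exceed $\sqrt\tau$. Let $\tilde P$ project onto the span of these vectors and $e_0$.

**Instruments.** For $i$ in group $L+1$ put $F_i=\tilde QS_i'(\tilde\gamma)\tilde Q$. Here $\tilde Q=I$ in the version $Q=I$, and $\tilde Q=\tilde P$ in the version $Q=P$. View the $F_i$ as vectors, with empirical mean $\bar F$ and empirical covariance $\hat{\mathcal C}$. Define

$$\phi_i=\big(1,\;(\hat{\mathcal C}+w^{-1}I)^{-1/2}(F_i-\bar F)\big),\qquad\text{so that}\quad \operatorname{avg}_{L+1}\phi_i\phi_i^\top\preceq I.\tag{9}$$

The constant coordinate of $\phi_i$ has index $0$. Put $\hat M_j=\operatorname{avg}_{L+1}\phi_{ij}S_i(\hat\gamma)$.

**Correction.** Let $\tilde{\mathcal T}=\{B:B=\tilde P^\perp B\tilde P,\ Be_0=0\}$ and solve

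$$\hat B=\operatorname*{arg\,min}_{B\in\tilde{\mathcal T}}\sum_j\big\|\tilde P^\perp\big(\hat M_j+[\hat M_j,B]\big)\tilde P\big\|_F^2.\tag{10}$$

Let $\hat P$ project onto the range of $\tilde P+\hat B$, and put $\hat\Pi=\hat P-e_0e_0^\top$.

### 3.2 Estimating the components

Set $\hat\beta^{\rm inv}=(I-\hat\Pi)\hat\gamma$. Let $\hat\gamma_{t^*}$ be the least squares fit to the adaptation data over the affine space $\hat\gamma+\operatorname{range}(\hat\Pi)$. Project both estimates onto the ball of radius $\kappa$. If a least squares solution is not unique, take the one of smallest norm. All steps run in polynomial time, and the only inputs besides the data are $w$ and $\kappa$.

The individual devices have precedents. The matrix (6) is a reachability Gramian from control theory (see Benner and Damm, 2011). Maehara and Murota (2011) use commutator least squares for block diagonalization. Instruments from split samples go back to Angrist and Krueger (1995), and Carrasco (2012) studies their regularization. Duchi et al. (2022) and Niu et al. (2024) use products of independent parts of a task's data.

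### 3.3 Finite sample guarantee

Write $\operatorname{MSPE}(\hat\gamma_{t^*})=\mathbb E(X_{t^*}^\top(\hat\gamma_{t^*}-\gamma_{t^*}))^2$.

**Theorem 1.** *Consider Setting 1 under Assumption 1. Let $Q\in\{I,P\}$ and*

$$\Lambda=\operatorname{rank}(Q)+w+\lambda_Q^{-1}+\rho^{-1}+\log n.$$

*There are an absolute constant $a$ and a constant $C_0=C_0(\kappa)$ such that, if*

$$\sqrt{p/n}+\eta\le(C_0\Lambda^a)^{-1},\tag{11}$$

*then for every unit vector $x\in\mathbb R^p$,*

$$\mathbb E|(\hat\Pi-\Pi)x|^2\le C\,\frac{p-k+v_Q(x)}n,\tag{12}$$

$$\mathbb E|\hat\beta^{\rm inv}-\beta^{\rm inv}|^2\le C\,\frac{p-k+v_Q(\bar\gamma)}n.\tag{13}$$

*If Assumption 2 also holds, then*

$$\operatorname{MSPE}(\hat\gamma_{t^*})\le C\Big(\frac{p-k+v_Q(\gamma_{t^*}-\bar\gamma)}n+\frac km\Big).\tag{14}$$

For $Q=P$ the rank is $k+1$. With the other terms of $\Lambda$ held fixed, (11) then asks for a sample size linear in $p$.

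**Remark 1 (changes inside windows).** The variation $\eta$ appears in (11) but not in the error bounds. Every linear combination of the $\Omega_t$ commutes with $P$, so averaging over unequal laws causes no bias. If the laws are fixed and $V=\sum_t\|\Omega_{t+1}-\Omega_t\|$, then $\eta\le wV/n$. The theorem thus allows a total variation as large as $n/\operatorname{poly}(\Lambda)$, with change points at unknown times.

## 4 Optimality for the zero-shot and adaptation tasks

A lower bound in terms of $w$ needs a condition on the drift, because windows with recurring laws might be recognized and merged.

**Definition 2 (regular drift).** A drift law is *regular* if, for all symmetric $H$ and smooth functions $h$,

$$\operatorname{Cov}_\pi\big(\langle H,\Omega\rangle,h(\Omega)\big)\le\kappa\,\|\mathcal CH\|_F\,\big(\mathbb E_\pi\|\nabla h(\Omega)\|_F^2\big)^{1/2}.\tag{15}$$

A law is regular if its principal components are independent and uniform, whatever their directions and variances. All three laws in Example 1 are regular (Appendix A.2). Appendix A.3 extends the lower bound to clipped Gaussian drift. This covers the mean and covariance of every law in the range considered below, once the covariance is divided by a logarithm.

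Fix a law $\pi$ on $\{\kappa^{-1}I\preceq\Omega\preceq\kappa I\}$ whose mean has $e_0$ as an eigenvector. Fix also $\bar\gamma$ with $|\bar\gamma|\le1$ and a unit vector $x\in\mathcal S^{\rm res}$. Let $\Theta$ consist of all $\theta=(B,b,\delta)\in\mathcal T\times\mathcal S^{\rm inv}\times\mathcal S^{\rm res}$ with

$$\|B\|_F^2\le\frac{pk}{n\lambda},\qquad|b|^2\le\frac pn,\qquad|\delta|^2\le\frac km.$$

Put $O_B=\exp(B-B^\top)$. In model $\theta$, each window draws $\Omega\sim\pi$, and its observations are independent with

$$\big(Y_t-X_t^\top(\bar\gamma+b),\;X_t\big)\sim N(0,O_B\Omega O_B^\top).$$

At time $t^*$ the covariates and the noise are standard Gaussian, and $\gamma_{t^*}=\bar\gamma+b+O_B(x+\delta)$. This model has pooled coefficient $\bar\gamma+b$ and residual projection $\Pi_\theta=O_B\Pi O_B^\top$. It has $\eta=0$, and it satisfies Assumptions 1 and 2 with a constant depending only on $\kappa$.

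**Theorem 2.** *Let $\pi$ be regular. There is $C_1=C_1(\kappa)$ such that, if $n\ge C_1pk^3/\lambda^2$ and $k\le m\le n\lambda$, all estimators satisfy*

$$\sup_{\theta\in\Theta}\mathbb E_\theta|(\hat\Pi-\Pi_\theta)x|^2\ge c\,\frac{p-k+v(x)}n,$$

$$\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\beta^{\rm inv}-\beta^{\rm inv}_\theta|^2\ge c\,\frac{p-k+v(\bar\gamma)}n,$$

$$\sup_{\theta\in\Theta}\operatorname{MSPE}_\theta(\hat\gamma_{t^*})\ge c\Big(\frac{p-k+v(x)}n+\frac km\Big).$$

*The estimators may use both data sets and may depend on $\pi$, $\bar\gamma$ and $x$. If in addition (11) holds for a choice of $Q$ with $\mathcal E_Q=\mathcal E$, the estimator of Section 3 attains all three bounds up to constants, uniformly over $\Theta$.*

The condition $m\le n\lambda$ says that the history is the main source of information about the subspaces.

**Example 1 (continued).** Here $\mathcal E_P=\mathcal E$, $\lambda\ge c/k^2$ and $\rho\ge c/k$. Suppose that $k\le p/2$, $k\le m\le cn/k^2$ and $n\ge Cp(kw\log n)^{a'}$ for a suitable absolute constant $a'$. Theorem 2 gives the following rates.

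| Drift | Local minimax MSPE |
|---|---|
| (a) coefficients only | $\frac km+\frac{pk}{n}\big(1+\frac kw\big)$ |
| (b) coefficients and variances | $\frac km+\frac pn$ |
| (c) all entries | $\frac km+\frac pn\big(1+\frac kw\big)$ |

With fixed covariates, the historical term exceeds that of the oracle by a factor of order at least $k$. Drifting variances remove this loss, even with windows of length two. When the drift is spread over all entries, the historical term has the oracle order if and only if $w\gtrsim k$.

The last result shows that some persistence of the distribution is necessary.

**Proposition 3.** *Suppose the law may be redrawn at every time point, that is, $w=1$. There are two Gaussian models with $p=1$ that satisfy Assumption 1 and give the historical data the same distribution for every $n$. One has $\beta^{\rm inv}=0$ and the other has $\beta^{\rm inv}=1$.*

## 5 Summary

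The quadratic form (4) governs how well the invariant subspace decomposition can be learned. It gives the optimal error for the subspaces, for the invariant component and for time adaptation. A polynomial-time estimator attains these errors, and windows of two observations suffice.

The results have limits. The constants depend on the conditioning $\kappa$, and the exponent in (11) is not optimized. The quantity $\rho$ can be very small if some residual direction is linked to the response only through a long chain of covariances. We do not determine the optimal error below the sample size required by (11).

## Appendix A. Supporting examples and remarks

### A.1 Relation to the original definition

Lazzaretto et al. (2024) take a decorrelating orthogonal partition with the largest number of blocks and sum its *opt-invariant* blocks. By their Lemmas 1 and 2, these are the admissible blocks.

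Split our $\mathcal S^{\rm inv}$ and $\mathcal S^{\rm res}$ orthogonally into minimal subspaces preserved by all $\Sigma_t$. By the Jordan–Hölder theorem this partition has the largest possible number of blocks. By Proposition 1 its admissible blocks are exactly those in $\mathcal S^{\rm inv}$. The definitions therefore agree under their Assumption 1. Lazzaretto et al. (2026) require an invariant subspace of maximal dimension, which is again ours.

### A.2 Computations for Example 1

In all cases $\bar\Omega=I$, and $H_jB=0$ whenever $\mu_j>0$ and $B\in\mathcal T$. Thus

$$\mathcal E(B)=\sum_j\frac{w\mu_j^2}{1+w\mu_j}\|BH_j\|_F^2.$$

In (a) the modes are $(e_0e_j^\top+e_je_0^\top)/\sqrt2$ with $\mu_j=1/(24k)$. Hence $\mathcal E(B)\asymp\|B\|_F^2/(k+k^2/w)$. In (b) the additional modes $e_je_j^\top$ have variance $1/48$, so $\mathcal E(B)\asymp\|B\|_F^2$.

In (c), choose $c_0$ so that the conditioning event has probability at least $0.99$. The conditioned law satisfies a Poincaré inequality with constant $c_0/k$ (Brascamp and Lieb, 1976), so $\mu_j\le c_0/k$. By Cauchy–Schwarz, each unit direction supported on $\mathcal R$ keeps variance at least $(1-\sqrt{0.03})c_0/k\ge c_0/(2k)$. The squares of these modes sum to $\frac{k+2}2P$, so $\mathcal E(B)\asymp\|B\|_F^2/(1+k/w)$.

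In all cases $G\succeq e_0e_0^\top+c\,\mathbb E[We_0e_0^\top W]\succeq(c/k)P$.

It remains to check regularity. A centered uniform variable $\xi$ of variance $\mu$ satisfies $\mathbb E[\xi h(\xi)]=\frac12\mathbb E[(3\mu-\xi^2)h'(\xi)]$. Applying this to each coordinate and using Cauchy–Schwarz proves (15) with constant $3/2$ for independent uniform components. In (c), the Poincaré inequality bounds the left side of (15) by

$$\langle H,\mathcal CH\rangle^{1/2}(c_0/k)^{1/2}\big(\mathbb E\|\nabla h\|_F^2\big)^{1/2}\le\sqrt2\,\|\mathcal CH\|_F\big(\mathbb E\|\nabla h\|_F^2\big)^{1/2}.$$

### A.3 Clipped Gaussian drift

Let $\bar\Omega$ and $\mathcal C$ belong to any law as in Section 4, regular or not. Let $W\sim N(0,\mathcal C/(C\log n))$, and let $\chi$ clip eigenvalues to $[-1/(2\kappa),1/(2\kappa)]$. The law of $\bar\Omega+\chi(W)$ has the same mean and the same $\mathcal R$ as the original law. The three lower bounds of Theorem 2 hold for it, with $\mathcal E$ computed from $\bar\Omega$ and the covariance of $W$.

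Indeed, $\|\sum_j\mu_jH_j^2\|=\|\mathbb E_\pi(\Omega-\bar\Omega)^2\|\le\kappa^2$. For $C$ large, the tail bound for Gaussian matrix series (Tropp, 2012) gives $\mathbb E\|W-\chi(W)\|_F^2\le n^{-10}$. In the proof of Lemma 5 below, applied with $2\kappa$, replace $\hat\Omega-\bar\Omega$ by $\mathbb E[W\mid\mathbf U]$. This adds at most $Cwn^{-10}\|A\|_F^2\le Cw\lambda\|A\|_F^2$ to the bound. The second part of that proof applies to $W$, because Gaussian integration by parts gives (15) and $\chi$ is a contraction in Frobenius norm. The proof of the lower bounds is otherwise unchanged.

## Appendix B. Auxiliary results

In Lemmas 1–4 we assume (11). Put $\varepsilon=\sqrt{p/n}$ and $\tau_0=\tau/\log n$. The symbol $O_*(u)$ denotes a quantity of norm at most $C\Lambda^{r}u$ for an absolute constant $r$. For example, $\tau=O_*(\varepsilon)$. Only finitely many such bounds occur. By choosing $a$ and $C_0$ large, we can make each $O_*(\varepsilon+\eta)$ smaller than any required $c\Lambda^{-r'}$, and make $\log n$ exceed any required constant. *With high probability* means with probability at least $1-Cn^{-3}$.

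Let $\mathcal F_0$ be generated by the laws, the groups and the splits. Given $\mathcal F_0$, all observations are independent. Let $\Omega_i$ and $\Omega_i'$ be the means of $\Omega_t$ over the two halves of window $i$. They commute with $P$. Also

$$S_i(\gamma)=TS_i(\bar\gamma)T^\top,\qquad T=I-e_0(\gamma-\bar\gamma)^\top,\tag{16}$$

and likewise for $S_i'$.

We identify a family $A=(A_j)_j$ of matrices with the tall matrix obtained by stacking them, and write $u\otimes H=(u_jH)_j$. If the $A_j$ are symmetric, then

$$\sum_j\|[A_j,B]\|_F^2\le4\|A\|^2\|B\|_F^2.\tag{17}$$

**Lemma 1.** *Let $W_1,\dots,W_J$, $J\le n$, be independent random matrices with at most $n^4$ rows and columns. Suppose $(\mathbb E\|W_i\|^q)^{1/q}\le Rq^2$ for all $q\ge2$, and $\mathbb E|W_ix|^2,\ \mathbb E|W_i^\top y|^2\le\sigma^2$ for unit vectors $x,y$. With probability at least $1-n^{-4}$,*

$$\Big\|\frac1J\sum_i(W_i-\mathbb EW_i)\Big\|\le C\Big(\sigma\sqrt{\frac{\log n}J}+\frac{R\log^3n}J\Big).$$

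*Proof.* Markov's inequality with $q=20\log n$ gives $\mathbb P(\|W_i\|>CR\log^2n)\le n^{-20}$. Truncating at this level changes each mean by at most $4Rn^{-10}$. Apply the rectangular matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) to the truncated matrices. ∎

**Lemma 2.** *The following statements hold with high probability.*

*(i) Every group has at least half its expected size. Its averages of $\Omega_i$ and of $\Omega_i'$ are within $C\tau_0$ of $\bar\Omega$.*

*(ii) Fix a bilinear map $f$, with values in matrices of size at most $n^4$, such that $\|f(A,A')\|\le\|A\|\|A'\|$. In every group, the averages of $f(\Omega_i,\Omega_i')$ and of $f(\Omega_i',\Omega_i')$ are within $C(\tau_0+\eta)$ of $\mathbb E_\pi f(\Omega,\Omega)$.*

*(iii) We have $|\tilde\gamma-\bar\gamma|,|\hat\gamma-\bar\gamma|\le C\tau_0$, and*

$$P^\perp(\hat\gamma-\bar\gamma)=\bar\Sigma^{-1}P^\perp\operatorname{avg}_{L+1}S_i(\bar\gamma)\,e_0+O(\tau_0^2).$$

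*Proof.* The group sizes follow from Chernoff's bound. Let $f_i$ be any of the bounded matrices averaged in (i) or (ii), and put $\bar f=K^{-1}\sum_i\mathbb Ef_i$. For a group of probability $\varpi\ge1/(3L)$, the matrices $1\{i\text{ is in the group}\}(f_i-\bar f)$ are independent and their means sum to zero. Lemma 1 with $\sigma^2=C\varpi$ and $R=C$ shows that the group average is within $C\log n/\sqrt K$ of $\bar f$.

In (i), $\bar f=\bar\Omega$ because the halves are random. In (ii), replace every argument of $f$ by its window mean. This changes both $\bar f$ and $\mathbb E_\pi f(\Omega,\Omega)$ by at most $C\eta$ and makes them equal.

For (iii), Assumption 1 bounds the $L^q$ norm of $|Z_t|$ by $C\sqrt{dq}$. Given $\mathcal F_0$, Lemma 1 therefore applies to $S_i(\bar\gamma)$ with $R,\sigma^2\le Cd$. Together with (i), it shows that the averages of $S_i(\bar\gamma)$ over groups $0$ and $L+1$ are within $C\tau_0$ of $\bar\Omega$. The least squares error is $\hat\Sigma^{-1}g$, where $\hat\Sigma$ is the covariate block of this average and $g$ is the covariate part of its zeroth column. The corresponding parts of $\bar\Omega$ are $\bar\Sigma$ and $0$. The error is thus $\bar\Sigma^{-1}g+O(\tau_0^2)$ with $|g|\le C\tau_0$. Finally, $\bar\Sigma$ commutes with $P^\perp$. ∎

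The next proof uses the standard argument for nuclear norm thresholding (see Koltchinskii et al., 2011).

**Lemma 3.** *With high probability, $\tilde P$ has rank $k+1$ and $\|\tilde P-P\|_F=O_*(\varepsilon)$.*

*Proof.* Define

$$\Phi_\ell(H)=\frac1{4\kappa^2}\operatorname{avg}_\ell(\Omega_iH\Omega_i'+\Omega_i'H\Omega_i).$$

This map contracts the Frobenius norm by a factor $1/2$. Write the argument of $\operatorname{Proj}$ in (8) as $e_0e_0^\top+\Phi_\ell(G_{\ell-1})+V_\ell-\tau I$.

Condition on $\mathcal F_0$ and the groups before $\ell$. The matrix $G_{\ell-1}$ is a nonnegative combination of matrices $uu^\top$ with $|u|=1$, of total weight at most $2$. So $S_iG_{\ell-1}S_i'$ is such a combination of terms $z(z^\top u)(u^\top z')z'^\top$ with sub-Gaussian $z,z'$. By the inequalities of Hölder and Minkowski, Lemma 1 applies with $R,\sigma^2\le Cd$ and $J\ge K/(6L)$. By (16) and Lemma 2(iii), the conditional mean of $V_\ell$ has norm at most $C\tau_0$. Hence $\|V_\ell\|\le C\tau_0\le\tau$ for all $\ell$, with high probability.

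Let $G_0^*=0$ and $G_\ell^*=\operatorname{Proj}(e_0e_0^\top+\Phi_\ell(G_{\ell-1}^*))$. The map $\operatorname{Proj}$ subtracts a common nonnegative number from the eigenvalues and takes positive parts. By induction, $G_\ell^*=PG_\ell^*P$.

Put $E_\ell=G_\ell-G_\ell^*$. Projections onto convex sets are firmly nonexpansive, so

$$\|E_\ell\|_F^2\le\langle\Phi_\ell(E_{\ell-1})+V_\ell-\tau I,\;E_\ell\rangle.$$

We have $V_\ell-\tau I\preceq0$ and $P^\perp E_\ell P^\perp\succeq0$, so their inner product is nonpositive. The rest of $E_\ell$ has rank at most $2(k+1)$. Therefore

$$\|E_\ell\|_F\le\tfrac12\|E_{\ell-1}\|_F+2\tau\sqrt{2(k+1)},$$

which gives $\|E_L\|_F\le6\tau\sqrt{k+1}$.

Since $\operatorname{tr}G\le2$, we have $G=\operatorname{Proj}(e_0e_0^\top+\Phi(G))$. It follows that

$$\|G_\ell^*-G\|_F\le\tfrac12\|G_{\ell-1}^*-G\|_F+\|\Phi_\ell(G)-\Phi(G)\|_F.$$

The last matrix has rank at most $k+1$, so its norm is $O_*(\varepsilon+\eta)$ by Lemma 2(ii). Thus $\|G_L^*-G\|_F\le2/n+O_*(\varepsilon+\eta)\le\rho/2$. The covariate block of $G_L^*$ consequently has range $\mathcal S^{\rm res}$, and its nonzero eigenvalues are at least $\rho/2$.

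By (11), $6\tau\sqrt{k+1}<\sqrt\tau<\rho/4$. Weyl's inequality gives the rank of $\tilde P$, and the Davis–Kahan theorem gives $\|\tilde P-P\|_F\le C\|E_L\|_F/\rho$. ∎

From now on, $\operatorname{avg}$ refers to group $L+1$. Define the stack $M=\operatorname{avg}\phi_i\otimes\Omega_i$. Each $M_j$ commutes with $P$. By (9), $\sum_j|M_ju|^2\le\operatorname{avg}|\Omega_iu|^2$ for every $u$, so $\|M\|\le\kappa$.

**Lemma 4.** *With high probability, $\max_i|\phi_i|=O_*(1)$ and*

$$\sum_j\|[M_j,B]\|_F^2\ge c\,\mathcal E_Q(B)\qquad\text{for all }B\in\mathcal T.$$

*Proof.* Neither claim depends on the orthonormal basis used to vectorize $F_i$, so we use $(H_j)$. Condition on $\mathcal F_0$ and on groups $0,\dots,L$, on the event that the preceding estimates for them hold. The $F_i$ are then independent, with three properties:

- The $L^q$ norm of $\|F_i\|_F\le\operatorname{tr}F_i$ is at most $Cq\operatorname{rank}(Q)$.
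- $\|\mathbb EF_i-Q\Omega_i'Q\|_F=O_*(\varepsilon)$, by (16) and Lemma 3.
- $\operatorname{Cov}(F_i)\preceq(C/w)I$, by the last condition of Assumption 1.

The first property and $|\phi_i|\le1+2\sqrt w\max_{i'}\|F_{i'}\|_F$ prove the first claim.

By Lemma 1 with $R,\sigma=O_*(1)$, the averages of $F_i$, of its outer product with itself and of $F_i\otimes\Omega_i$ are within $O_*(\varepsilon)$ of their conditional means. Put $\hat\Gamma=\operatorname{avg}(F_i-\bar F)\otimes\Omega_i$. The other two properties and Lemma 2(i)–(ii) now give

$$\hat{\mathcal C}\preceq\mathcal C_Q+\big(C/w+O_*(\varepsilon+\eta)\big)I,\qquad\|\hat\Gamma-\Gamma\|+\|M_0-\bar\Omega\|=O_*(\varepsilon+\eta).$$

Hence $(\hat{\mathcal C}+I/w)^{-1}\succeq c(\mathcal C_Q+I/w)^{-1}$. The stack $(M_j)_{j\ge1}$ arises from $\hat\Gamma$ by applying $(\hat{\mathcal C}+I/w)^{-1/2}$ to the index $j$. Using the last inequality for each matrix entry of the commutators, and then (17), we obtain

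$$\sum_j\|[M_j,B]\|_F^2\ge\|[M_0,B]\|_F^2+c\sum_{j\ge1}\frac{\|[\hat\Gamma_j,B]\|_F^2}{\mu_j+1/w}\ge c'\mathcal E_Q(B)-O_*\big((\varepsilon+\eta)^2\big)\|B\|_F^2.$$

Since $\mathcal E_Q(B)\ge\lambda_Q\|B\|_F^2$, condition (11) absorbs the last term. ∎

The next lemma is the core of the lower bound. Its first part adapts the way Ledoux et al. (2015) bound Fisher information by a Stein discrepancy after Gaussian smoothing.

**Lemma 5.** *Let $\pi$ be a regular law on $\{\kappa^{-1}I\preceq\Omega\preceq\kappa I\}$, and let $A$ be skew-symmetric. Draw $\Omega\sim\pi$ and observe a matrix $\mathbf Z$ with $w$ independent rows from $N(0,e^{uA}\Omega e^{-uA})$. The Fisher information about $u$ at $u=0$ is at most $Cw\,\mathcal E(A)$, with $\mathcal E$ given by (4).*

*Proof.* Let $\alpha^2=1/(2\kappa)$. At $u=0$ we may write $\mathbf Z=\mathbf U+\alpha\mathbf V$. Given $\Omega$, the rows of $\mathbf U$ are independent $N(0,\Omega-\alpha^2I)$. The matrix $\mathbf V$ is standard Gaussian and independent of $(\Omega,\mathbf U)$. Put $\hat\Omega=\mathbb E[\Omega\mid\mathbf U]$.

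Let $g$ be smooth with compact support, and let $\nabla_t^2g$ be its Hessian in row $t$. The covariance of a row has derivative $[A,\Omega]$, so

$$\frac{d}{du}\mathbb E_ug(\mathbf Z)\Big|_{u=0}=\frac12\sum_{t=1}^w\mathbb E\big\langle[A,\Omega],\nabla_t^2g(\mathbf Z)\big\rangle.$$

Since $\mathbf Z$ is a function of $(\mathbf U,\mathbf V)$, we may replace $\Omega$ by $\hat\Omega$. Integrating by parts twice in $\mathbf V$ turns the right side into

$$\frac1{2\alpha^2}\,\mathbb E\Big[g(\mathbf Z)\,\big\langle[A,\hat\Omega],\mathbf V^\top\mathbf V-wI\big\rangle\Big].$$

The score is therefore the conditional expectation of $\kappa\langle[A,\hat\Omega],\mathbf V^\top\mathbf V-wI\rangle$ given $\mathbf Z$. By Jensen's inequality, the information is at most

$$2\kappa^2w\,\mathbb E\|[A,\hat\Omega]\|_F^2.\tag{18}$$

It remains to bound the covariance of $\hat\Omega$. Let $g$ now be a bounded function of $\mathbf U$, and put $h(\Omega)=\mathbb E[g(\mathbf U)\mid\Omega]$. The Fisher information of $\mathbf U$ about $\Omega$ is at most $2\kappa^2w$ times the identity. Cauchy–Schwarz gives $\|\nabla h(\Omega)\|_F^2\le2\kappa^2w\,\mathbb E[g^2\mid\Omega]$. By (15),

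$$\operatorname{Cov}(\langle H,\hat\Omega\rangle,g)=\operatorname{Cov}(\langle H,\Omega\rangle,h(\Omega))\le C\sqrt w\,\|\mathcal CH\|_F(\mathbb Eg^2)^{1/2}.$$

Taking the supremum over $g$ yields $\operatorname{Var}\langle H,\hat\Omega\rangle\le Cw\|\mathcal CH\|_F^2$. Jensen's inequality also gives $\operatorname{Var}\langle H,\hat\Omega\rangle\le\langle H,\mathcal CH\rangle$.

Apply the first bound to the part of $H$ with $\mu_j<1/w$, and the second to the rest. This gives

$$\operatorname{Var}\langle H,\hat\Omega\rangle\le C\sum_j\frac{w\mu_j^2}{1+w\mu_j}\langle H,H_j\rangle^2.$$

As $\mathbb E\hat\Omega=\bar\Omega$, summing this bound over the entries of $[A,\hat\Omega]$ shows that (18) is at most $Cw\,\mathcal E(A)$. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 1

By (5), a subspace $\mathcal S\subseteq\mathbb R^p$ is preserved by $\Omega_t$ if and only if it is preserved by $\Sigma_t$ and $\Pi_{\mathcal S}\gamma_t=\Pi_{\mathcal S}\bar\gamma$. If $\mathcal S$ is admissible with $\Pi_{\mathcal S}\gamma_t=\beta$, then $\Pi_{\mathcal S}\bar\gamma=\bar\Sigma^{-1}\mathbb E_\pi[\Sigma_t\beta]=\beta$. So the admissible subspaces are exactly those that are orthogonal to $e_0$ and preserved by every $\Omega$. These matrices are symmetric, so the largest such subspace is $\mathcal R^\perp$.

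For $H\succeq0$ we have $\operatorname{tr}\Phi(H)\le\frac12\operatorname{tr}H$, so (6) converges. The range of $\Phi(H)$ is the span of the spaces $\Omega\operatorname{range}(H)$. The range of $G$ is thus spanned by the images of $e_0$ under all finite products of matrices in the support of $\pi$. This span is $\mathcal R$. ∎

### C.2 Proof of Proposition 2

Let $B\in\mathcal T$ satisfy $\mathcal E_Q(B)=0$. Then $B$ commutes with $\bar\Omega$ and with all $\Gamma_j$, and so does $P$. These matrices therefore preserve $\ker B\cap\mathcal R$. Since $Q\Gamma_jQ=\mu_jH_j$, each $\Omega$ in the support of $\pi$ agrees on $\mathcal R$ with a linear combination of them. So every $\Omega$ preserves $\ker B\cap\mathcal R$. This subspace contains $e_0$ and hence equals $\mathcal R$, which forces $B=0$. ∎

### C.3 Proof of Theorem 1

Let $\mathcal F_1$ be generated by $\mathcal F_0$ and all historical data except the first halves of group $L+1$. Then $\tilde P$, the $\phi_i$ and $M$ are $\mathcal F_1$-measurable. Let $\mathcal A\in\mathcal F_1$ be the event that this group has at least $K/6$ windows and the conclusions of Lemmas 3 and 4 hold. We work on $\mathcal A$.

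**Step 1: the noise.** Put $N=\operatorname{avg}\phi_i\otimes(S_i(\bar\gamma)-\Omega_i)$. It is centered given $\mathcal F_1$. For every stack $D$, Assumption 1 and (9) give

$$\operatorname{Var}(\langle D,N\rangle\mid\mathcal F_1)\le\frac C{Kw}\operatorname{avg}\Big\|\sum_j\phi_{ij}D_j\Big\|_F^2\le\frac Cn\|D\|_F^2.\tag{19}$$

Lemma 1 applies to $\phi_i\otimes S_i(\bar\gamma)$ with $R,\sigma^2=O_*(d)$. Hence $\|N\|=O_*(\varepsilon)$ with high probability.

Let $\Delta=\hat\gamma-\bar\gamma$ and $\Delta_0=\bar\Sigma^{-1}P^\perp N_0e_0$. Since $P^\perp\Omega_ie_0=0$, Lemma 2(iii) gives $P^\perp\Delta=\Delta_0+O_*(\varepsilon^2)$.

By (16), $\hat M_j=T(M_j+N_j)T^\top$ with $T=I-e_0\Delta^\top$. Thus $\|\hat M-M\|=O_*(\varepsilon)$. Define $\zeta_j=P^\perp\hat M_jP$. Then $\|\zeta\|_F\le\sqrt{k+1}\,\|\hat M-M\|=O_*(\varepsilon)$. Because $P^\perp T=P^\perp$,

$$\zeta_j=P^\perp N_jP-M_jP^\perp\Delta e_0^\top-P^\perp N_j\Delta e_0^\top.$$

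Consequently $\|\zeta-\zeta^0\|_F=O_*(\varepsilon^2)$, where

$$\zeta_j^0=P^\perp N_jP-M_j\Delta_0e_0^\top.$$

The map $N\mapsto\zeta^0$ is linear, $\mathcal F_1$-measurable and of norm at most $1+\kappa^2$. By (19), $\zeta^0$ is conditionally centered with covariance at most $(C/n)I$.

**Step 2: linearization.** By Lemma 3, $\mathcal R$ is the range of $\tilde P+B^*$ for a unique matrix $B^*=\tilde P^\perp B^*\tilde P$, and $\|B^*\|_F=O_*(\varepsilon)$. Both $\mathcal R$ and the range of $\tilde P$ contain $e_0$, so $B^*\in\tilde{\mathcal T}$.

Define the linear maps

$$\mathcal D(B)=([M_j,B])_j\ \text{ on }\mathcal T,\qquad\hat{\mathcal D}(B)=(\tilde P^\perp[\hat M_j,B]\tilde P)_j\ \text{ on }\tilde{\mathcal T},$$

and extend each by zero on the orthogonal complement. By (17), Lemma 3 and Step 1, $\|\hat{\mathcal D}-\mathcal D\|=O_*(\varepsilon)$. By Lemma 4, both maps have rank $k(p-k)$, and their nonzero singular values are at least $c\sqrt{\lambda_Q}$. For maps of equal rank, Wedin (1973) gives

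$$\|\hat{\mathcal D}^\dagger-\mathcal D^\dagger\|\le2\|\hat{\mathcal D}^\dagger\|\,\|\mathcal D^\dagger\|\,\|\hat{\mathcal D}-\mathcal D\|=O_*(\varepsilon).$$

The solution of (10) satisfies $\hat B-B^*=-\hat{\mathcal D}^\dagger y$, where

$$y_j=\tilde P^\perp(\hat M_j+[\hat M_j,B^*])\tilde P=(\tilde P^\perp-B^*)\hat M_j(\tilde P+B^*)+B^*\hat M_jB^*.$$

The matrix $\tilde P+B^*$ has range $\mathcal R$, and $\tilde P^\perp-B^*$ vanishes on $\mathcal R$. In the first term on the right we may therefore replace $\hat M_j$ by $\zeta_j$. The outer factors are within $O_*(\varepsilon)$ of $P^\perp$ and $P$, so $\|y-\zeta\|_F=O_*(\varepsilon^2)$. It follows that

$$\hat B-B^*=\Xi+O_*(\varepsilon^2),\qquad\Xi=-\mathcal D^\dagger\zeta^0\in\mathcal T,$$

and in particular $\|\hat B\|_F=O_*(\varepsilon)$.

For $B\in\tilde{\mathcal T}$, the projection onto the range of $\tilde P+B$ is $\tilde P+B+B^\top+O(\|B\|_F^2)$. Applying this to $\hat B$ and to $B^*$ gives, with high probability,

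$$\hat\Pi-\Pi=\Xi+\Xi^\top+O_*(\varepsilon^2).\tag{20}$$

On all of $\mathcal A$, the matrix $\Xi$ is conditionally centered with covariance at most $(C/n)(\mathcal D^\top\mathcal D)^\dagger$. Lemma 4 and (19) thus give, for every fixed $x\in\mathbb R^p$,

$$\mathbb E\big[1_{\mathcal A}|(\Xi+\Xi^\top)x|^2\big]\le\frac{Cv_Q(x)}n,\qquad\mathbb E\big[1_{\mathcal A}|\Delta_0|^2\big]\le\frac{C(p-k)}n.\tag{21}$$

**Step 3: the three bounds.** Since $p\le(k+1)(p-k)$, condition (11) makes every $O_*(\varepsilon^4)$ at most $(p-k)/n$. All three losses are bounded, so the exceptional events contribute at most $Cn^{-3}$. Now (12) follows from (20) and (21).

For (13), note that

$$(I-\hat\Pi)\hat\gamma-\beta^{\rm inv}=-(\Xi+\Xi^\top)\bar\gamma+\Delta_0+O_*(\varepsilon^2),$$

and that projection onto the ball can only reduce the error.

For (14), condition on the history. Let $\gamma^\circ$ be the point of $\hat\gamma+\operatorname{range}(\hat\Pi)$ closest to $\gamma_{t^*}$ in the norm induced by $\Sigma_{t^*}$. Then $|\gamma^\circ-\gamma_{t^*}|\le\kappa|(I-\hat\Pi)(\gamma_{t^*}-\hat\gamma)|$. Assumption 2 gives $\gamma_{t^*}-\bar\gamma\in\mathcal S^{\rm res}$, so

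$$(I-\hat\Pi)(\gamma_{t^*}-\hat\gamma)=-(\Xi+\Xi^\top)(\gamma_{t^*}-\bar\gamma)-\Delta_0+O_*(\varepsilon^2).$$

By (21), this accounts for the first term of (14).

Outside the exceptional events, $|\gamma^\circ|\le C$ and $\hat\Pi$ has rank $k$. The residual $Y_{t^*}-X_{t^*}^\top\gamma^\circ$ is then sub-Gaussian and uncorrelated with $\hat\Pi X_{t^*}$. Their empirical cross moment has expected squared norm at most $Ck/m$. If $m\ge Ck$, a standard covering argument shows that the empirical Gram matrix on $\operatorname{range}(\hat\Pi)$ is at least $I/(2\kappa)$, except with probability $2e^{-cm}\le C/m$. Least squares therefore adds an error of at most $Ck/m$. If $m<Ck$, then (14) holds because the loss is bounded. ∎

### C.4 Proof of Theorem 2

We use the van Trees inequality (Gill and Levit, 1995) with the product squared-cosine prior. It states the following. Suppose a smooth model indexed by $\vartheta\in[-s,s]^q$ has Fisher information at most $\mathcal I$ throughout. Then, for every linear map $\mathcal L$, the Bayes risk for estimating $\mathcal L\vartheta$ is at least

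$$\operatorname{tr}\big(\mathcal L(\mathcal I+10s^{-2}I)^{-1}\mathcal L^\top\big).$$

We vary $b$, $\delta$ and $B$ in turn, keeping the other two at zero. In orthonormal coordinates, each cube below lies in $\Theta$. In these models the MSPE equals $\mathbb E|\hat\gamma_{t^*}-\gamma_{t^*}|^2$.

**Varying $b$.** Even if the matrices $\Omega$ are revealed, the information is at most $C(n+m)I\preceq C'nI$. Both $\beta^{\rm inv}$ and $\gamma_{t^*}$ are translated by $b$. Taking $s=n^{-1/2}$ gives the lower bound $c(p-k)/n$ for both.

**Varying $\delta$.** Only the adaptation data depend on $\delta$, and the information is $mI$. Taking $s=m^{-1/2}$ gives the lower bound $ck/m$ for $\gamma_{t^*}$.

**Varying $B$.** Take $s=(n\lambda)^{-1/2}$. Rotating the data by $O_B^{-1}$ shows that the information of one window at $B$, in direction $\dot B\in\mathcal T$, is that of Lemma 5 with

$$A=O_B^{-1}\frac{d}{du}O_{B+u\dot B}\Big|_{u=0}=\int_0^1O_{rB}^{-1}(\dot B-\dot B^\top)O_{rB}\,dr.$$

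We have $\|A-(\dot B-\dot B^\top)\|_F\le C\|B\|_F\|\dot B\|_F$ and $\mathcal E(\dot B-\dot B^\top)=2\mathcal E(\dot B)$. The adaptation data contribute at most $2m\|\dot B\|_F^2$. The total information is therefore at most

$$Cn\big(\mathcal E(\dot B)+\|B\|_F^2\|\dot B\|_F^2\big)+2m\|\dot B\|_F^2\le C'n\,\mathcal E(\dot B),$$

because $\|B\|_F^2\le\lambda$ and $m\le n\lambda$. The prior term $10n\lambda\|\dot B\|_F^2$ obeys the same bound. For every $y\in\mathbb R^p$, the Bayes risk for estimating $(B+B^\top)y$ is thus at least $c\,v(y)/n$.

Up to errors of norm $C\|B\|_F^2$, the three targets are

$$\Pi_\theta x\approx x+(B+B^\top)x,\qquad\beta^{\rm inv}_\theta\approx\beta^{\rm inv}-(B+B^\top)\bar\gamma,\qquad\gamma_{t^*}\approx\bar\gamma+x+(B+B^\top)x.$$

The squares of these errors are at most

$$C\Big(\frac{pk}{n\lambda}\Big)^2\le\frac{Cp}{C_1kn}\le\frac{2C(p-k)}{C_1n}.$$

So each of the three worst-case risks is at least $c\,v(y)/n-2C(p-k)/(C_1n)$, with $y=x$, $\bar\gamma$ and $x$, respectively. For $C_1$ large, the subtracted term is absorbed by $v(x)\ge c(p-k)$ in the first case, and by the bound from varying $b$ in the other two. Combining the bounds proves the three inequalities.

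**Attainment.** Model $\theta$ has the same $\lambda$ and $\rho$ as model $0$, and its variance functional is $v(O_B^\top\,\cdot)$. Recall that $v(y)\le p|y|^2/\lambda$. Hence

$$\frac{v(x+\delta)}n\le\frac{2v(x)}n+\frac{2pk}{n\lambda m}\le\frac{2v(x)}n+\frac{Ck}m.$$

Similarly, $v(O_B^\top x)$ and $v(O_B^\top(\bar\gamma+b))$ exceed $2v(x)$ and $2v(\bar\gamma)$ by at most $Cp^2k/(n\lambda^2)\le C'(p-k)$. Theorem 1 now gives the matching upper bounds on $\Theta$. ∎

### C.5 Proof of Proposition 3

At each time draw $U$ uniformly from $[0,2\pi)$, and let $(Y_t-X_t,X_t)\sim N(0,\Omega)$. The two models are

$$\Omega=I+\frac12\begin{pmatrix}\cos U&\sin U\\ \sin U&-\cos U\end{pmatrix}\qquad\text{and}\qquad\Omega=\Big(1+\frac12\cos U\Big)I.$$

In both models, $z^\top\Omega z$ has the distribution of $|z|^2(1+\frac12\cos U)$ for every $z\in\mathbb R^2$. The observations therefore have the same characteristic function, and they are independent over time. Both models have $\bar\Omega=I$ and $\bar\gamma=1$. In the first, $\mathcal R=\mathbb R^2$ and $\beta^{\rm inv}=0$. In the second, $\mathcal R=\langle e_0\rangle$ and $\beta^{\rm inv}=1$. ∎
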